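# Optimal Hermite Features for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Private data generation with kernel mean embeddings relies on short feature vectors whose inner products approximate the Gaussian kernel. For standard normal inputs and one particular length scale, Vinaroz et al. (2022) proved that $n$ Hermite polynomial features have expected absolute error at most $3^{-n}/\sqrt2$. These features are optimal in mean square. However, they are exponentially suboptimal in absolute error. We determine the least error over *all* maps with $n$ features, including the leading constant. In their setting it is
$$(0.3130\ldots+o(1))\,\sqrt n\,\Big(\tfrac{7-2\sqrt{10}}3\Big)^n,\qquad \tfrac{7-2\sqrt{10}}3=0.2251\ldots,$$
and we give the formula for every length scale. The optimum is reached by rescaling the Hermite features and filtering those near the cut-off, which preserves the sensitivity bound. We also find the optimal order of every moment $p\ge1$ of the error on the line, and the optimal order of the MMD approximation error in every fixed dimension.

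## 1. Introduction

Maximum mean discrepancy (MMD) compares two distributions through their kernel mean embeddings (Gretton et al., 2012). Once the kernel is replaced by an inner product of $n$ features, the embedding of a dataset is a vector in $\mathbb R^n$. It can be privatized once and reused throughout the training of a generator (Harder et al., 2021). Each coordinate receives noise, so $n$ should be as small as accuracy permits.

Vinaroz et al. (2022) proposed Hermite polynomial (HP) features for this purpose. Their main quantitative result, Proposition B.1, concerns $k(x,y)=e^{-3(x-y)^2/8}$ and independent standard normal $X,Y$. With HP features $\phi$ of orders $0,\dots,n-1$,
$$\mathbb E\,|k(X,Y)-\phi(X)^\top\phi(Y)|\le 3^{-n}/\sqrt2, \tag{1}$$
whereas $n$ random Fourier features have error at least $1/(8n)$.

However, comparing two constructions does not tell us what $n$ features can achieve. For squared error, the eigen-expansion answers that question (Schmidt, 1907). For absolute error, Micchelli and Pinkus (1977, 1978) characterize the optimum for strictly totally positive kernels on a square, but only through a nonlinear minimization over $n$ knots. To our knowledge, the asymptotic value for the Gaussian kernel with Gaussian inputs has not been determined.

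We determine it. The lower bound holds for every kernel of rank $n$. The upper bound uses explicit *filtered Hermite features*, which have norm at most one. We give the background next, then the method and its guarantees. The proofs are in the appendix.

## 2. Background

Throughout, $k(x,y)=\exp(-(x-y)^\top A(x-y))$ on $\mathbb R^D$ and $\gamma=\mathcal N(\mu,\Sigma)$, with $A,\Sigma$ positive definite. For $D=1$ we normalize to $\gamma=\mathcal N(0,1)$ and $k(x,y)=e^{-b(x-y)^2}$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters, but never on $n$.

### 2.1 Kernel approximation

For $1\le p<\infty$, let
$$e_{n,p}=\inf_{\hat k}\|k-\hat k\|_{L^p(\gamma\otimes\gamma)},\qquad e_n=e_{n,1},$$
where $\hat k(x,y)=\sum_{i=1}^nu_i(x)v_i(y)$ with $u_i,v_i\in L^p(\gamma)$. Integrability of the factors is no restriction: in a shortest representation they are linear combinations of sections of $\hat k$.

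Thus $e_n$ is the best possible error in (1), even if asymmetric approximations are allowed. A lower bound on $e_n$ also applies, draw by draw, to any random feature map independent of $(X,Y)$.

### 2.2 Maximum mean discrepancy

We have $\mathrm{MMD}_k^2(P,Q)=\iint k\,d(P-Q)\,d(P-Q)$. We measure the effect of replacing $k$ by $\hat k$ through
$$\Delta(\hat k)=\sup_{P,Q\le2\gamma}\big|\mathrm{MMD}^2_k(P,Q)-\mathrm{MMD}^2_{\hat k}(P,Q)\big|,\qquad \Delta_n=\inf_{\hat k}\Delta(\hat k),$$
where $P,Q$ are probability measures and $\hat k$ ranges over the same kernels as for $e_n$.

The differences $P-Q$ are exactly the measures $2\sigma\gamma$ with $|\sigma|\le1$ and $\int\sigma\,d\gamma=0$. Hence $\Delta_n\le4e_n$. For $P,Q\le\Lambda\gamma$, the error is at most $\Lambda^2\Delta(\hat k)/4$.

### 2.3 Hermite polynomial features

Let $h_j(s)=(2^jj!\sqrt\pi)^{-1/2}H_j(s)e^{-s^2/2}$ be the orthonormal Hermite functions. For complex $|q|<1$, Mehler's formula reads
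$$K(s,s'):=\sum_{j\ge0}q^jh_j(s)h_j(s')=\frac{\exp\big(-\frac q{1-q^2}(s-s')^2-\frac{1-q}{2(1+q)}(s^2+s'^2)\big)}{\sqrt{\pi(1-q^2)}}. \tag{2}$$
Each rescaling $s=ax$ with $qa^2/(1-q^2)=b$ gives an expansion of $k$. The features in (1) correspond to $a=1$ and $q=1/3$.

### 2.4 Differential privacy

If $\|\phi(x)\|_2\le1$ for every $x$, replacing one of $m$ records changes the mean of $\phi$ by at most $2/m$. This sensitivity bound is all that the Gaussian mechanism requires of the features. We call such a map *normalized*.

## 3. Our method: filtered Hermite features

### 3.1 Approximating the Gaussian kernel optimally

Let $D=1$ and put
$$q=q(b)=\frac{\sqrt{1+4b}-1}{\sqrt{1+4b}+1},\qquad a=(1+4b)^{1/4},$$
$$\psi_j(x)=(\pi(1-q^2))^{1/4}\,q^{j/2}\,h_j(ax)\,e^{x^2/2}.$$
By (2), $k(x,y)=\sum_j\psi_j(x)\psi_j(y)$. In particular $\sum_j\psi_j(x)^2=1$. We call $\psi_0,\dots,\psi_{n-1}$ the *rescaled* features. They have the optimal order of error but not the optimal constant, so we modify them near the cut-off.

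**Computing the filtered features.** Choose $\kappa\in(0,1)$ and integers $N,M\ge1$. Let $F$ be the Taylor polynomial of order $N$ of
$$F_\kappa(z)=(1-\kappa z^2)^{-1/2}\prod_{i\ge1}(1-\kappa q^{2i}z^2)^{-1}, \tag{3}$$
and let $J(z)=(z+z^{-1})/2$. For $n\ge N+M$, output the following.

1. The features $\psi_0(x),\dots,\psi_{n-N-M}(x)$.
2. The inner products of the block $(\psi_{n-j}(x))_{-M<j<N+M}$ with an orthonormal basis of the orthogonal complement of the $M$ vectors
$$\big(q^{j/2}\,[z^j]\,F(z)J(z)^i\big)_{-M<j<N+M},\qquad 0\le i<M.$$

Here $[z^j]$ extracts a Laurent coefficient. Step 2 gives $N+M-1$ features, so there are $n$ in total. The map is an orthogonal projection of a unit vector, hence normalized. The matrix used in step 2 does not depend on $n$.

**Theorem 3.1.** *For every $b>0$, as $n\to\infty$,*
$$e_n\sim c_q\sqrt n\,q^n,\qquad \Delta_n\sim4c_q\sqrt n\,q^{n+1},\qquad c_q=\Big(\frac2\pi\Big)^{3/2}\frac{(1-q)^{3/2}}{(1+q)^{1/2}}.$$
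*For every $\varepsilon>0$ there are $\kappa,N,M$ such that the filtered features have expected absolute error at most $(1+\varepsilon)e_n$ for all large $n$. The asymptotic value of $\Delta_n$ is also attained by normalized feature maps.*

The lower bounds are proved in Appendix B and the upper bounds in Appendix C. MMD gains one factor of $q$ because it is unaffected by a constant feature.

Other moments of the error call for other scalings (Appendix D).

**Theorem 3.2.** *For $D=1$, $b>0$ and $1\le p<\infty$,*
$$e_{n,p}\asymp n^{1/p-1/2}\,q(pb)^n\qquad(n\ge1),$$
*and normalized feature maps attain this order.*

For $b=3/8$ we have $q(2b)=1/3$. The base in (1) is therefore the one that belongs to squared error.

### 3.2 Multi-dimensional inputs

Let $b_1,\dots,b_D$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. Put $\tau_i=\log(1/q(b_i))$ and $\Gamma=D!\,\tau_1\cdots\tau_D$. After an affine change of coordinates, $\gamma$ is standard normal and $k$ is a product of one-dimensional kernels with parameters $b_i$. We keep the tensor products $\psi_{\alpha_1}\otimes\dots\otimes\psi_{\alpha_D}$ with the smallest values of $\tau\cdot\alpha$.

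**Theorem 3.3.** *For every fixed $D,A,\Sigma$ and all $n\ge1$,*
$$\Delta_n\asymp\sqrt n\;e^{-(\Gamma n)^{1/D}},\qquad \sqrt n\;e^{-(\Gamma n)^{1/D}}\lesssim e_n\lesssim n^{1-\frac1{2D}}\,e^{-(\Gamma n)^{1/D}}.$$
*Normalized tensor features attain the upper bounds. For either error measure, the least number of features giving error at most $\varepsilon$ is therefore $(1+o(1))\,\Gamma^{-1}\log^D(1/\varepsilon)$ as $\varepsilon\to0$.*

The proof is in Appendix E.

### 3.3 Differentially private mean embeddings

Suppose $\gamma$ and $A$ are chosen without using the private data. Our maps then have sensitivity at most $2/m$ on all datasets, whether or not the records follow $\gamma$. The Gaussian mechanism with noise multiplier $\varsigma$ adds noise of expected squared norm $4\varsigma^2n/m^2$. A saving in $n$ gives a proportional saving in noise at the same privacy level.

## 4. Related Work

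Earlier work on this approximation problem falls into three groups.

The first approximates the Fourier integral of the kernel, by sampling (Rahimi and Recht, 2007; Sutherland and Schneider, 2015) or by quadrature (Dao et al., 2017; Cloninger et al., 2026). Derevianko and Plonka (2023) obtain exponentially convergent cosine sums in a weighted $L^2$ norm. Plonka et al. (2026) obtain geometric decay on consecutive intervals. These works analyze particular constructions.

The second uses series expansions. The Mercer expansion under a normal distribution appears in Zhu et al. (1997). Its free scale parameter is used by Fasshauer and McCourt (2012), and is also present in Appendix C of Vinaroz et al. (2022). The rescaled expansion itself is thus known. On a bounded interval, Karvonen and Suzuki (2022) give nearly matching bounds for function approximation in the Gaussian reproducing kernel Hilbert space, where the decay is factorial.

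The third studies widths and extremal polynomials. Parfenov (1982, 1999) obtains asymptotics of singular numbers and widths for classes of analytic functions. Lubinsky and Saff (1988) and Levin and Lubinsky (2001) obtain strong asymptotics for extremal polynomials with exponential weights. From this tradition we take Szegő's idea of flattening an envelope by a zero-free analytic factor and proving optimality through geometric means.

The closest works are Vinaroz et al. (2022), whose bound we improve, and Micchelli and Pinkus (1977, 1978). The reduction to sign functions that opens Appendix B is due to the latter. Testing against a square wave, whose higher harmonics are invisible to low-degree polynomials, is also classical in $L^1$ approximation. Our contributions are the asymptotic solution of the resulting extremal problem, the filter (3), and the sharp orders in Theorems 3.2 and 3.3.

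## 5. Comparisons

Take the setting of (1). Then $b=3/8$, $q=(7-2\sqrt{10})/3$ and $c_q=0.3130\ldots$.

| Features | Expected absolute error | Reference |
|---|---|---|
| Random Fourier | $\ge1/(8n)$ | Vinaroz et al. |
| HP | $\le3^{-n}/\sqrt2$ | Vinaroz et al. |
| HP | $\gtrsim3^{-n}/\sqrt n$ | Appendix F |
| Rescaled | $\le\sqrt{2n+1.6}\;q^n$ for all $n$ | Appendix F |
| **Filtered** | $\le(c_q+\varepsilon)\sqrt n\,q^n$ for large $n$ | Theorem 3.1 |
| **Any** | $\ge(c_q-o(1))\sqrt n\,q^n$ | Theorem 3.1 |

The third row shows that no sharper analysis of the HP features could give our rate. The bound for rescaled features is below (1) for all $n\ge4$. Without the filter, however, their error is asymptotically at least $1.16\,e_n$.

In $D$ dimensions with all $b_i=3/8$, any selection of tensor HP features needs asymptotically at least $(\log(1/q)/\log3)^D\approx1.357^D$ times the optimal number of features.

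## 6. Summary and Discussion

We found the exact asymptotic error of the best $n$-feature approximation to the Gaussian kernel on the line, and features that attain it with the usual sensitivity bound. In every fixed dimension we found the optimal MMD error up to constants, and the optimal number of features up to a factor $1+o(1)$.

The results concern approximation error, and we have not tested the features in a trained generator. We give no rate for the convergence in Theorem 3.1, and the constants in Theorem 3.3 depend on $D$. For $D\ge2$, the two bounds on $e_n$ differ by the factor $n^{(D-1)/(2D)}$. We leave that gap open.

# Appendix

## A. Mehler's kernel and Hermite functions

### A.1 Reduction to Mehler's kernel

From now on, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure. With $q=q(pb)$ and $a^2=\sqrt{1+4pb}/p$, formula (2) gives
$$e^{-(x^2+y^2)/(2p)}k(x,y)=\sqrt{\pi(1-q^2)}\,K(ax,ay).$$
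Define $\hat K$ from $\hat k$ by the same relation. This preserves rank, and $\|k-\hat k\|_{L^p(\gamma\otimes\gamma)}$ is a constant multiple of $\|K-\hat K\|_p$.

Outside Appendix D we take $p=1$. Call $\sigma$ *centred* if $\mathbb E\sigma(aX)=0$. Then
$$\mathbb E|k-\hat k|=C_*\|K-\hat K\|_1,\qquad \Delta(\hat k)=4C_*\sup_{\substack{|\sigma|\le1\\ \text{centred}}}\big|\langle K-\hat K,\sigma\otimes\sigma\rangle\big|, \tag{4}$$
where $C_*=\sqrt{1-q^2}/(2\sqrt\pi a^2)$. Put
$$B(u)=\langle K,u\otimes u\rangle=\sum_jq^j\langle u,h_j\rangle^2,\qquad \ell=\sqrt{2n+1},\qquad L_n=2\sqrt{\ell/\pi}.$$
Since $a^2=(1+q)/(1-q)$, we have $C_*L_n^2\sim c_q\sqrt n$. The first claim of Theorem 3.1 thus says that $\inf\|K-\hat K\|_1\sim q^nL_n^2$.

Write $\operatorname{av}g=\frac1\pi\int_0^\pi g(\theta)\,d\theta$ and
$$W(\theta)=\sqrt{2\sin\theta}=|1-e^{2i\theta}|^{1/2},\qquad\text{so that}\quad\operatorname{av}\log W=0.$$
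Let $r=\sqrt q$. For a Laurent series $G=\sum G_jz^j$ with real coefficients, set
$$\|G\|_{(r)}^2=\sum_jq^jG_j^2=\operatorname{av}|G(re^{i\theta})|^2.$$
The Chebyshev polynomials $T_j$ satisfy $T_j(J(z))=(z^j+z^{-j})/2$. Hence
$$\operatorname{Re}T_j(J(re^{i\theta}))=\tfrac12(r^j+r^{-j})\cos j\theta. \tag{5}$$

### A.2 Estimates for Hermite functions

We use the standard identities $h_j''=(s^2-2j-1)h_j$ and
$$sh_j=\sqrt{\tfrac j2}\,h_{j-1}+\sqrt{\tfrac{j+1}2}\,h_{j+1},\qquad h_j'=\sqrt{\tfrac j2}\,h_{j-1}-\sqrt{\tfrac{j+1}2}\,h_{j+1}. \tag{6}$$
In particular $\|sh_j\|_2^2=j+\frac12$. Define
$$d_j=\sqrt{\tfrac2{j+1}}\,h_{j+1}'=h_j-\eta_jh_{j+2},\qquad\eta_j=\sqrt{\tfrac{j+2}{j+1}}.$$

**Lemma A.1.**

1. $\|h_j\|_1^2\le2\pi\sqrt{j+1/2}$.
2. For $0\le s_0\le\sqrt{2j+1}$, we have $\sup_{|s|\ge s_0}h_j'(s)^2\le\sqrt{j+1/2}\;\|h_j\mathbf 1_{|s|\ge s_0}\|_2$.
3. $\|d_j\|_p\lesssim(j+1)^{1/(2p)-1/4}$ for $1\le p\le\infty$.
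4. If $f$ on $\mathbb R^D$ is a combination of tensor Hermite functions with all indices at most $R$, then $\|f\|_1\lesssim(R+1)^{D/4}\|f\|_2$.

*Proof.* (1) Apply Cauchy–Schwarz with the weight $j+\frac12+s^2$.

(2) By parity we may take $s\ge0$. Sonin's function $h_j'^2+(2j+1-s^2)h_j^2$ has derivative $-2sh_j^2$ and vanishes at infinity. On $[s_0,\sqrt{2j+1}]$ this gives $h_j'^2\le\int_{|s|\ge s_0}|s|h_j^2$, and Cauchy–Schwarz gives the bound. Beyond $\sqrt{2j+1}$, the function $h_j^2$ is convex and tends to zero, so $h_jh_j'\le0$. There $(h_j'^2)'=2(s^2-2j-1)h_jh_j'\le0$, and the bound persists.

(3) Parts 1 and 2 give $p=1$ and $p=\infty$. Hölder's inequality gives the rest.

(4) In one variable, (6) gives $\int(1+\frac{s^2}{R+1})f^2\le3\|f\|_2^2$. Take the tensor product of these quadratic form inequalities, and apply Cauchy–Schwarz with the product weight. ∎

The Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9) states that, uniformly on compact subsets of $(0,\pi)$,
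$$h_n(\ell\cos\theta)=\sqrt{\frac2{\pi\ell\sin\theta}}\,\big(\cos\Phi_n(\theta)+O(1/n)\big),\qquad\Phi_n(\theta)=\frac{\ell^2}2(\theta-\sin\theta\cos\theta)-\frac\pi4. \tag{7}$$
We identify $s\in(-\ell,\ell)$ with $\theta$ through $s=\ell\cos\theta$, so that $|ds|=\frac\pi8L_n^2W^2\,d\theta$.

Since $\Phi_n'=\ell^2\sin^2\theta$, the phase equidistributes. Precisely, let $g(\theta,\varphi)$ be continuous and $2\pi$-periodic in $\varphi$. On a compact subinterval of $(0,\pi)$, the integral of $g(\theta,\Phi_n(\theta))$ converges to the integral of the $\varphi$-average of $g$. This follows from trigonometric approximation and the Riemann–Lebesgue lemma.

For a fixed real Laurent polynomial $G$ and large $n$, write $G^{[n]}=\sum_jG_jh_{n-j}$.

**Lemma A.2.** *Uniformly on compact subsets of $(0,\pi)$,*
$$L_nG^{[n]}(\ell\cos\theta)=\frac4{\pi W(\theta)}\operatorname{Re}\big(G(e^{i\theta})e^{-i\Phi_n(\theta)}\big)+o(1). \tag{8}$$
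*Moreover, for fixed $j\in\mathbb Z$ and $\delta\in(0,1)$, with $O_\delta=\{|s|\ge\ell\cos\delta\}$,*
$$\limsup_n\Big(L_n^{-1}\|h_{n-j}\|_{L^1(O_\delta)}+L_n\|d_{n-j}\|_{L^\infty(O_\delta)}\Big)\le C\delta^{1/4}. \tag{9}$$

*Proof.* In (7), the phase of $h_i$ at $s$ is $\int_s^{\sqrt\lambda}\sqrt{\lambda-v^2}\,dv-\pi/4$ with $\lambda=2i+1$. Its derivative in $\lambda$ is $\frac12\arccos(s/\sqrt\lambda)$. Passing from $n$ to $n-j$ at fixed $s$ therefore changes the phase by $-j\theta+o(1)$, and the amplitude by a factor $1+o(1)$. This proves (8).

By (8) and equidistribution, the integral of $h_{n-j}^2$ outside $O_\delta$ tends to $1-2\delta/\pi$. Its integral over $O_\delta$ thus tends to $2\delta/\pi$. Lemma A.1(2) now bounds the second term in (9).

For the first term, split $O_\delta$ at $|s|=\ell\delta^{-1/2}$ and use Cauchy–Schwarz. The inner part is at most $(2\ell\delta^{-1/2})^{1/2}(2\delta/\pi+o(1))^{1/2}$. The outer part is at most $\|sh_{n-j}\|_2\,(2\delta^{1/2}/\ell)^{1/2}$. Both are $O(\delta^{1/4}L_n)$ for large $n$. ∎

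**Lemma A.3.** *Let $g\in C_c^\infty((0,\pi))$ be complex valued and let $\nu\ge2$. For every $R$,*
$$\max_{0\le j\le n}\Big|\int_0^\pi g(\theta)e^{-i\nu\Phi_n(\theta)}h_j(\ell\cos\theta)\,d\theta\Big|=O(n^{-R}).$$

*Proof.* Put $u=\cos\theta$, $\Omega(u)=\int_u^1\sqrt{1-v^2}\,dv$ and $y(u)=h_j(\ell u)$. The integral becomes $\int g_0e^{-i\nu\ell^2\Omega}y\,du$ for a fixed $g_0\in C_c^\infty((-1,1))$.

The formally self-adjoint operator $\mathcal D=\ell^{-4}\partial_u^2+E-u^2$, with $E=(2j+1)/\ell^2\in(0,1]$, annihilates $y$. Let
$$w=\frac{g_0}{\nu^2(1-u^2)+u^2-E}.$$
The denominator is at least $3(1-u^2)$. Direct differentiation gives
$$\mathcal D\big(we^{-i\nu\ell^2\Omega}\big)=(-g_0+\ell^{-2}g_1)e^{-i\nu\ell^2\Omega},\qquad g_1=-i\nu(2\Omega'w'+\Omega''w)+\ell^{-2}w''.$$
Integrating against $y$ shows that $g_0$ may be replaced by $\ell^{-2}g_1$. The support does not grow, and each derivative of $g_1$ is bounded uniformly in $n$ and $j$. Iterating proves the claim. ∎

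## B. Lower bound for arbitrary feature maps

The Hobby–Rice theorem (1965) states that any $n$ integrable functions on an interval are orthogonal to a common $\pm1$-valued step function with at most $n$ sign changes. A change of variables extends it to $\mathbb R$.

Apply it to the first factors of $\hat K$. The resulting $\sigma$ satisfies
$$\|K-\hat K\|_1\ge\langle K-\hat K,\sigma\otimes\sigma\rangle=B(\sigma).$$
With $n+1$ sign changes we can also make $\sigma$ centred, and then $\Delta(\hat k)\ge4C_*B(\sigma)$. Both lower bounds in Theorem 3.1 therefore follow from the next statement.

**Proposition B.1.** *If $\sigma_n$ is a $\pm1$-valued step function with at most $n$ sign changes, then*
$$\liminf_n\frac{B(\sigma_n)}{q^nL_n^2}\ge1.$$

*Proof.* Suppose the ratio tends to $\beta^2<\infty$ along a subsequence, with $\beta\ge0$. All limits below are taken along this subsequence or a further one. We show that $\beta\ge1$.

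**Step 1: a limiting analytic function.** Multiply $e^{-s^2/2}$ by the polynomial whose simple roots are the sign changes of $\sigma_n$. After scaling, this gives $f_n\in\operatorname{span}(h_0,\dots,h_n)$ with
$$\sigma_nf_n=|f_n|,\qquad\|f_n\|_1=L_n.$$
Let $y_i=\sqrt{i+1}\,|\langle f_n,h_i\rangle|$, which vanishes for $i>n$. By (6) and Lemma A.1(2),
$$y_i\le y_{i+2}+\sqrt2\,|\langle f_n,h_{i+1}'\rangle|\le y_{i+2}+C\sqrt n\qquad(i\le n).$$
Hence $y_{n-j}\le C(j+1)\sqrt n$. Since $n+1\le(j+1)(n-j+1)$,
$$|\langle f_n,h_{n-j}\rangle|\le C(j+1)^{3/2}\qquad(0\le j\le n). \tag{10}$$
Pass to a subsequence on which $\langle f_n,h_{n-j}\rangle$ converges for every $j$. In this appendix, $F(z)=\sum_{j\ge0}F_jz^j$ denotes the power series with these limits as coefficients. It is analytic in the unit disc.

Call a real polynomial $t$ *admissible* if $t\ge0$ on $\mathbb R$ and $t>0$ on $[-1,1]$. For such $t$ define
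$$I(t)=\limsup_nL_n^{-1}\int|f_n(s)|\,t(s/\ell)\,ds.$$
Let $g_{n,j}$ be the coefficient of $h_{n-j}$ in $t(s/\ell)f_n$. By Cauchy–Schwarz,
$$\int|f_n|\,t(s/\ell)\,ds=\langle\sigma_n,t(s/\ell)f_n\rangle\le\big(q^{-n}B(\sigma_n)\big)^{1/2}\Big(\sum_jq^jg_{n,j}^2\Big)^{1/2}.$$
By (6) and (10), $g_{n,j}$ vanishes for $j<-\deg t$ and is $O((|j|+1)^{3/2})$ uniformly in $n$. The recurrence coefficients of multiplication by $s/\ell$ at index $n-j$ tend to $1/2$, so $g_{n,j}\to[z^j]\,F(z)t(J(z))$. Dominated convergence gives
$$I(t)\le\beta\,\|F\cdot(t\circ J)\|_{(r)}. \tag{11}$$
Since $I(1)=1$, it follows that $F\not\equiv0$.

**Step 2: testing against square waves.** Let $\tilde F=(1-z^2)F$. Its coefficients are $\tilde F_j=\lim_n\langle f_n,d_{n-j}\rangle$ for all $j\in\mathbb Z$. We claim that for admissible $t$ and every real Laurent polynomial $G$,
$$W(\theta)|G(e^{i\theta})|\le t(\cos\theta)\ \text{ on }[0,\pi]\quad\Longrightarrow\quad\sum_j\tilde F_jG_j\le I(t). \tag{12}$$

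Put $p_n=L_n\sum_jG_jd_{n-j}$. These functions are uniformly bounded by Lemma A.1(3), and $L_n^{-1}\langle f_n,p_n\rangle\to\sum_j\tilde F_jG_j$. By (8), locally uniformly in $\theta$,
$$p_n=\frac4\pi\,t(\cos\theta)\operatorname{Re}\big(\zeta e^{-i\Phi_n}\big)+o(1),\qquad\zeta(\theta)=\frac{(1-e^{-2i\theta})G(e^{i\theta})}{W(\theta)\,t(\cos\theta)}.$$
The function $\zeta$ is smooth on $(0,\pi)$, and $|\zeta|\le1$ by hypothesis.

Choose $\chi\in C_c^\infty((0,\pi))$ with $0\le\chi\le1-\delta$ and $\chi=1-\delta$ on $[\delta,\pi-\delta]$. Extend it by zero to $|s|\ge\ell$. By (9),
$$\limsup_n\|(1-\chi)p_n\|_\infty\le C_G\,\delta^{1/4}.$$
Now consider
$$\Lambda_n=\frac4\pi\operatorname{Re}\arctan\big(\chi\zeta e^{-i\Phi_n}\big)=\frac4\pi\sum_{\nu=1,3,5,\dots}\frac{(-1)^{(\nu-1)/2}}\nu\operatorname{Re}\big((\chi\zeta)^\nu e^{-i\nu\Phi_n}\big).$$
Since $|\operatorname{Re}\arctan z|<\pi/4$ in the unit disc, $|\Lambda_n|\le1$. Therefore
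$$\limsup_nL_n^{-1}\langle f_n,t(s/\ell)\Lambda_n\rangle\le I(t).$$

Expand this pairing term by term. The term with index $\nu$ is $O((1-\delta)^\nu)$ uniformly in $n$. Each term with $\nu\ge3$ tends to zero by Lemma A.3 and (10). The term $\nu=1$ equals $L_n^{-1}\langle f_n,\chi p_n\rangle+o(1)$. Thus $\sum_j\tilde F_jG_j\le I(t)+C_G\delta^{1/4}$. Letting $\delta\to0$ proves (12).

**Step 3: geometric means.** Take $t=1$ in (12). The functional $G\mapsto\sum\tilde F_jG_j$ is then bounded in the supremum norm on the circle. This extends to complex coefficients by separating their real and imaginary parts. So the $\tilde F_j$ are the Fourier coefficients of a measure, and they vanish for $j<0$.

By the theorem of F. and M. Riesz, such a measure is absolutely continuous, and its density is the boundary function of $\tilde F$, which lies in the Hardy space $H^1$. Every nonzero function in $H^1$ satisfies
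$$\int_0^{2\pi}\log|\tilde F(re^{i\theta})|\,d\theta\le\int_0^{2\pi}\log|\tilde F(e^{i\theta})|\,d\theta$$
(see Duren, 1970, Chapters 2 and 3, for both facts).

Let $\omega$ be a cosine polynomial with $0\le\omega\le t(\cos\theta)/W$ on $(0,\pi)$. In (12), take $G$ to be $\omega$ times a Fejér mean of $\tilde F/|\tilde F|$. These means have real coefficients and modulus at most one, and they converge almost everywhere. We obtain $\operatorname{av}(\omega|\tilde F|)\le I(t)$. Letting $\omega\to t(\cos\theta)/W$ pointwise, Fatou's lemma gives
$$\operatorname{av}\big(|\tilde F(e^{i\theta})|\,t(\cos\theta)/W\big)\le I(t).$$
Apply Jensen's inequality and the $H^1$ inequality above. Since $\operatorname{av}\log W=\operatorname{av}\log|1-r^2e^{2i\theta}|=0$, combining with (11) gives
$$\exp\Big(\operatorname{av}\log|F(re^{i\theta})|+\operatorname{av}\log t(\cos\theta)\Big)\le\beta\,\|F\cdot(t\circ J)\|_{(r)}. \tag{13}$$

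**Step 4: choosing $t$.** Let $\xi(\theta)=\sum_j\xi_j\cos j\theta$ be a real cosine polynomial, and put
$$S=\sum_j\frac{2\xi_j}{r^j+r^{-j}}\,T_j.$$
By (5), $\operatorname{Re}S(J(re^{i\theta}))=\xi(\theta)$. Also $\operatorname{av}S(\cos\theta)=\xi_0=\operatorname{av}\xi$.

The polynomials $\big(\sum_{i\le R}(S/2)^i/i!\big)^2$ are admissible for large $R$, and converge to $e^S$ locally uniformly in $\mathbb C$. Hence (13) yields
$$\exp\operatorname{av}\big(\log|F(re^{i\theta})|+\xi\big)\le\beta\,\Big(\operatorname{av}\big(|F(re^{i\theta})|^2e^{2\xi}\big)\Big)^{1/2}.$$
By uniform approximation, this holds for every continuous $\xi$ on $[0,\pi]$.

Take $\xi=-\log(|F(re^{i\theta})|+\varepsilon)$. The right side is at most $\beta$. Since $F\not\equiv0$, the function $\log|F(re^{i\theta})|$ is integrable, so the left side tends to $1$ as $\varepsilon\to0$. Thus $\beta\ge1$. ∎

## C. Approximation error under filtered features

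**Proposition C.1.** *For every $\varepsilon>0$ there are $\kappa,N,M$ such that the filtered features satisfy*
$$\limsup_n\frac{\|K-\hat K\|_1}{q^nL_n^2}\le1+\varepsilon.$$

*Proof.* Let $F$ be the polynomial of Section 3.1. The function $F_\kappa$ is analytic and zero-free for $|z|<\kappa^{-1/2}$. So, for large $N$, $F$ is zero-free on a fixed closed disc of radius greater than one. Write $\log F=\sum_{j\ge1}\beta_jz^j$. By Cauchy's estimates, $(\beta_j)$ converges in $\ell^1$ as $N\to\infty$ to the coefficient sequence of
$$\log F_\kappa=\sum_{j\ge1}\frac{\kappa^j}{2j}\,\frac{1+q^{2j}}{1-q^{2j}}\,z^{2j}. \tag{14}$$

**Step 1: the limit in $n$.** Let $t_0,t_1,\dots$ be the real orthonormal polynomials for the norm $\|F\cdot(t\circ J)\|_{(r)}$, and put $G_i=F\cdot(t_i\circ J)$. The vectors $(q^{j/2}[z^j]G_i)_j$ with $i<M$ form an orthonormal basis of the subspace discarded in Section 3.1. Therefore
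$$K-\hat K=q^n\sum_{i<M}G_i^{[n]}\otimes G_i^{[n]}+\sum_{j\ge n+M}q^jh_j\otimes h_j.$$
By Lemma A.1(1), the last sum has $L^1$ norm $O(q^{n+M}\sqrt{n+M})$.

Let $Q_M(u,u')=\sum_{i<M}t_i(u)t_i(u')$. Since $G_i(e^{i\theta})=t_i(\cos\theta)F(e^{i\theta})$, formula (8) gives, locally uniformly,
$$L_n^2\sum_{i<M}G_i^{[n]}(s)G_i^{[n]}(s')=Q_M(\cos\theta,\cos\theta')\prod_{\omega=\theta,\theta'}\frac{4\operatorname{Re}\big(F(e^{i\omega})e^{-i\Phi_n(\omega)}\big)}{\pi W(\omega)}+o(1).$$
Integrate the absolute value, using $|ds|=\frac\pi8L_n^2W^2d\theta$ and equidistribution in each variable. The mean of $|\cos|$ is $2/\pi$. By (9), the region where $s$ or $s'$ lies in $O_\delta$ is negligible as $\delta\to0$. We obtain
$$\limsup_n\frac{\|K-\hat K\|_1}{q^nL_n^2}\le\operatorname{av}_\theta\operatorname{av}_{\theta'}\Big(|Q_M(\cos\theta,\cos\theta')|\prod_{\omega=\theta,\theta'}|F(e^{i\omega})|W(\omega)\Big)+O(q^M). \tag{15}$$

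**Step 2: the limit in $M$.** Put
$$S=-\sum_{j\ge1}\frac{2q^j}{1+q^j}\,\beta_jT_j.$$
This series converges uniformly on the filled ellipse bounded by $J(\{|z|=r\})$, where $|T_j|\le r^{-j}$. By (5), $|e^{-S\circ J}|=|F|$ on $|z|=r$.

Let $\mathcal A$ be the Hilbert space of real Chebyshev series $g$ with finite norm $\|g\circ J\|_{(r)}$. The functions $1$ and $2T_j/\sqrt{q^j+q^{-j}}$, $j\ge1$, form an orthonormal basis. Its reproducing kernel at $(\cos\theta,\cos\theta')$ is thus
$$\Theta(\theta,\theta')=1+\sum_{j\ge1}\frac{4\cos j\theta\cos j\theta'}{q^j+q^{-j}}=\frac{\vartheta(\theta-\theta')+\vartheta(\theta+\theta')}2.$$
Here, with $\tau=\log(1/q)$, Poisson summation gives
$$\vartheta(x)=\sum_{j\in\mathbb Z}\frac{e^{ijx}}{\cosh j\tau}=\frac\pi\tau\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(x+2\pi j)}{2\tau}>0.$$
So $\Theta$ is bounded, symmetric and positive, and has average one in each variable.

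The functions $e^{-S}t_i$ are orthonormal in $\mathcal A$. They are complete because, for every polynomial $t$, the function $e^St$ is a uniform limit of polynomials on the filled ellipse. Expanding the reproducing kernel in this basis shows that
$$Q_M(\cos\theta,\cos\theta')\to e^{S(\cos\theta)+S(\cos\theta')}\,\Theta(\theta,\theta')$$
pointwise. The convergence is bounded, by Cauchy–Schwarz.

As $M\to\infty$, the right side of (15) therefore tends to
$$\operatorname{av}_\theta\operatorname{av}_{\theta'}\big(w(\theta)w(\theta')\Theta(\theta,\theta')\big)\le\sup w^2,$$
where
$$w(\theta)=W(\theta)|F(e^{i\theta})|e^{S(\cos\theta)}=W(\theta)\exp\sum_{j\ge1}\frac{1-q^j}{1+q^j}\,\beta_j\cos j\theta.$$

**Step 3: the limit in $N$.** By (14), as $N\to\infty$ we have, uniformly in $\theta$,
$$w(\theta)^2\to\frac{|1-e^{2i\theta}|}{|1-\kappa e^{2i\theta}|}\le\frac2{1+\kappa}.$$
Choose $\kappa$ with $2/(1+\kappa)<1+\varepsilon$, then $N$ large, and then $M$ large. ∎

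**The upper bound for MMD.** Apply (2) with parameter $i\sqrt q$ and $s'=0$. It shows that $\sum_j|h_j(0)|\psi_j$ is a constant function. The series converges in $L^1(\gamma)$, since $\mathbb E|\psi_j|\lesssim q^{j/2}(j+1)^{1/4}$. Recall that $h_j(0)=0$ for odd $j$, and $|h_j(0)|\asymp(j+1)^{-1/4}$ for even $j$.

Start with $n+1$ filtered features. They include $\psi_0,\dots,\psi_{n_0}$, where $n_0=n+1-N-M$. Project these orthogonally to the vector $v=(|h_j(0)|)_{j\le n_0}$, which has $\|v\|_2\asymp n^{1/4}$. This leaves a normalized map with $n$ features. Its kernel has lost the term $g\otimes g$, where $g=\|v\|_2^{-1}\sum_{j\le n_0}v_j\psi_j$.

If $|\sigma|\le1$ and $\int\sigma\,d\gamma=0$, then
$$\Big|\int\sigma g\,d\gamma\Big|=\frac1{\|v\|_2}\Big|\sum_{j>n_0}|h_j(0)|\int\sigma\psi_j\,d\gamma\Big|\lesssim n^{-1/4}q^{n/2}.$$
By Proposition C.1,
$$\Delta_n\le4(1+\varepsilon+o(1))\,c_q\sqrt n\,q^{n+1}+O(n^{-1/2}q^n).$$
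Since $\varepsilon$ is arbitrary, Theorem 3.1 is proved. ∎

## D. Other moments of the error

Here $q=q(pb)$. The following lemma holds for every $q\in(0,1)$.

**Lemma D.1.** *For finitely supported real $c$, we have $B\big(\sum_jc_jq^{-j/2}d_j\big)\gtrsim\sum_jc_j^2$. The same holds for tensor products, with possibly different $q$ in each coordinate.*

*Proof.* The functions $q^{-j/2}h_j$ are orthonormal for $B$. In this basis, the function in the lemma has coefficients $(\mathrm{Id}-Z)c$, where $Z$ shifts index $j$ to $j+2$ with weight $q\eta_j$. Since $\eta_j$ decreases,
$$\|Z^i\|\le q^i\eta_0\cdots\eta_{i-1}=q^i\sqrt{i+1}.$$
Thus $\mathrm{Id}-Z$ has a bounded inverse. So does any finite tensor product of such operators. ∎

*Proof of Theorem 3.2.* For the lower bound, choose a unit vector $c\in\mathbb R^{n+1}$ such that $u=\sum_{j\le n}c_jq^{-j/2}d_j$ is orthogonal to the $n$ first factors of $\hat K$. Let $1/p+1/p'=1$. Lemma A.1(3) gives $\|u\|_{p'}\lesssim q^{-n/2}n^{1/4-1/(2p)}$. By Hölder's inequality and Lemma D.1,
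$$\|K-\hat K\|_p\ge\frac{B(u)}{\|u\|_{p'}^2}\gtrsim q^nn^{1/p-1/2}.$$

For the upper bound we may assume $n\ge2$. Let $\mathcal H$ be the Hilbert space with orthonormal basis $\epsilon_j=q^{j/2}h_j$. Its reproducing kernel is $K$. Let $V$ be the closed span of
$$v_j=\epsilon_{j+2}-(q/\eta_j)\epsilon_j=-q^{j/2+1}d_j/\eta_j,\qquad j\ge n-2.$$
A vector in $V^\perp$ is determined by its first $n$ coordinates, so $\dim V^\perp\le n$. Project the full feature vector onto $V^\perp$. This gives a normalized map, whose residual $E=K-\hat K$ is the reproducing kernel of $V$.

Since $\eta_j\ge1$, we have $\|\sum c_jv_j\|_{\mathcal H}\ge(1-q)\|c\|_2$. Hence
$$E(s,s)^{1/2}=\sup_{f\in V,\ \|f\|_{\mathcal H}\le1}|f(s)|\le\frac1{1-q}\sum_{j\ge n-2}|v_j(s)|.$$
Using $|E(s,s')|^2\le E(s,s)E(s',s')$ and Lemma A.1(3),
$$\|E\|_p\lesssim\Big(\sum_{j\ge n-2}\|v_j\|_p\Big)^2\lesssim q^nn^{1/p-1/2}.\qquad∎$$

## E. Multi-dimensional bounds

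*Proof of Theorem 3.3.* Apply Section A.1 in each coordinate. Then (4) holds with another constant and with
$$K=\sum_{\alpha\in\mathbb N_0^D}e^{-\tau\cdot\alpha}\,h_\alpha\otimes h_\alpha.$$
Here $h_\alpha$ and $d_\alpha$ denote tensor products. Comparing unit cubes with simplices gives
$$t^D/\Gamma\le\#\{\alpha:\tau\cdot\alpha\le t\}\le(t+\|\tau\|_1)^D/\Gamma. \tag{16}$$
Put $T=(\Gamma n)^{1/D}$. The errors are finite and nonincreasing in $n$, so it suffices to treat large $n$. For integers $t\ge0$, the shell $\mathcal S_t=\{\alpha:t\le\tau\cdot\alpha<t+1\}$ has $O((1+t)^{D-1})$ elements by (16).

**Upper bounds.** By (16), the $n$ retained indices include all those with $\tau\cdot\alpha\le T-\|\tau\|_1$. If $|\sigma|\le1$, duality and Lemma A.1(4) give
$$\sum_{\alpha\in\mathcal S_t}\langle\sigma,h_\alpha\rangle^2\lesssim(1+t)^{D/2}.$$
Summing over the omitted shells gives $\Delta_n\lesssim T^{D/2}e^{-T}$.

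The omitted part of $K$ in $\mathcal S_t$ has $L^2$ norm $O(e^{-t}t^{(D-1)/2})$. Lemma A.1(4) in $2D$ variables bounds its $L^1$ norm by $O(e^{-t}t^{D-1/2})$. Summing gives $e_n\lesssim T^{D-1/2}e^{-T}$.

**Lower bounds.** Fix $\hat k$. Let $U$ consist of the functions in $\operatorname{span}\{d_\alpha:\tau\cdot\alpha\le T+2\Gamma\}$ that are centred and orthogonal to the first factors of $\hat K$. By (16),
$$R:=\dim U\ge(T+2\Gamma)^D/\Gamma-n-1\ge T^{D-1}.$$
Let $g_1,\dots,g_R$ be a basis of $U$ that is orthonormal for $B$. By Lemma D.1, Cauchy–Schwarz and Lemma A.1(3),
$$\sum_ig_i(s)^2=\sup_{u\in U,\ B(u)=1}u(s)^2\lesssim\sum_{\tau\cdot\alpha\le T+2\Gamma}e^{\tau\cdot\alpha}\prod_{i=1}^D(1+\alpha_i)^{-1/2}.$$
In $\mathcal S_t$, some coordinate of $\alpha$ is at least $t/\|\tau\|_1$. Once the other coordinates are fixed, it has $O(1)$ possible values. Summing over each other coordinate contributes $O((1+t)^{1/2})$. So the products sum to $O((1+t)^{D/2-1})$ over $\mathcal S_t$, and
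$$\Big\|\sum_ig_i^2\Big\|_\infty\lesssim e^TT^{D/2-1}. \tag{17}$$

For bounded $u$, let $u^\circ$ be the centred function that differs from $u$ by a constant. Let $\mathcal B$ be the symmetric bilinear form with $\mathcal B(u,u)=\langle K-\hat K,u^\circ\otimes u^\circ\rangle$. By (4) and polarization, $\|\mathcal B\|\lesssim\Delta(\hat k)$ on $L^\infty\times L^\infty$.

Grothendieck's inequality (see Pisier, 2012) gives an absolute constant $K_G$ such that every bounded bilinear form on $L^\infty\times L^\infty$ satisfies
$$\Big|\sum_i\mathcal B(g_i,g_i)\Big|\le K_G\,\|\mathcal B\|\,\Big\|\sum_ig_i^2\Big\|_\infty.$$
Here $\mathcal B(g_i,g_i)=B(g_i)=1$ for each $i$. With (17), we obtain
$$\Delta(\hat k)\gtrsim R\,e^{-T}T^{1-D/2}\ge T^{D/2}e^{-T}.$$
Finally, $e_n\ge\Delta_n/4$ and $T^D=\Gamma n$. The count of features follows by taking logarithms. ∎

## F. Error under unfiltered features

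**An explicit upper bound.** By (4), Lemma A.1(1) and concavity of the square root, the rescaled features have error at most
$$2\pi C_*\sum_{j\ge n}q^j\sqrt{j+\tfrac12}\le\frac{2\pi C_*q^n}{1-q}\sqrt{n+\tfrac12+\tfrac q{1-q}}=q^n\sqrt{\pi\Big(\frac n{\sqrt{1+4b}}+\frac12\Big)}.$$
For $b=3/8$ this is at most $\sqrt{2n+1.6}\,q^n$.

**Lower bounds.** Suppose we keep some terms of a Mehler expansion $k=\sum_jg_j\otimes g_j$ and omit $g_i$. Test the residual against $\operatorname{sign}g_i\otimes\operatorname{sign}g_i$. Every omitted term contributes a square, so the error is at least $(\mathbb E|g_i(X)|)^2$.

For the rescaled features, this bound is $C_*q^n\|h_n\|_1^2$. Lemma A.2 and equidistribution give $\|h_n\|_1\sim L_n\operatorname{av}W$. Their error is therefore asymptotically at least $(\operatorname{av}W)^2e_n$, and $(\operatorname{av}W)^2=1.163\ldots$.

For the features in (1), $g_j(x)$ is a fixed multiple of $3^{-j/2}h_j(x)e^{x^2/4}$. By (7), $\int_{-1}^1|h_j|\gtrsim(j+1)^{-1/4}$. Their error is thus at least a constant times $3^{-n}/\sqrt n$.

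In $D$ dimensions, any $n$ tensor products of these features omit an index with $\|\alpha\|_1\le(D!(n+1))^{1/D}$. The same test gives error at least $3^{-(1+o(1))(D!\,n)^{1/D}}$. Comparing with Theorem 3.3 gives the factor $(\log(1/q)/\log3)^D$ stated in Section 5.
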